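# When a Penalty Closes the Gap: Sharp Limits for Least Absolute Deviations Regression with Limited Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun & Yi (2024) study the regression of $q$ outcomes on $p$ features when only $q_0$ outcomes and $p_0$ features of each example can be read. For the $L_1$ loss with a sparse group Lasso penalty, their error bound contains a term of order $\sqrt{q(1-p_0/p)}$ that does not decrease with the sample size. We determine how much of this gap is unavoidable. Let features, outcomes and coefficient matrices range over Euclidean unit balls, and let $1\le p_0<p$. The minimax excess penalized risk then converges to a limit of exact order
$$\sqrt q\,\Big(\frac1{p_0+1}-\bar\lambda^2\Big)_+,\qquad \bar\lambda=\lambda_2+\frac{\lambda_1}{\sqrt q},$$
where $\lambda_1$ and $\lambda_2$ are the group and entrywise tuning parameters. The penalized problem is therefore probably approximately correct (PAC) learnable exactly when $(p_0+1)\bar\lambda^2\ge1$, however large $p$ is. In that regime we give an efficient algorithm. For $\bar\lambda\le1/4$ and small target error $\epsilon$, we show that hiding features adds order $\frac{p}{p_0\bar\lambda}\log\frac{\sqrt q}{\epsilon}$ examples to the sample complexity. Finally, when the outcome bound is at least $\sqrt q$, we characterize all nonnegative convex penalties vanishing at zero that close the gap.

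## 1. Introduction

When measurements are costly, a learner may have to choose a few features and outcomes to record for each subject. This is known as learning with limited attribute observation (LAO) (Ben-David & Dichterman, 1998). Under the squared loss, more subjects make up for fewer measurements, provided two features per subject can be read (Cesa-Bianchi et al., 2011; Hazan & Koren, 2012).

The absolute loss behaves differently. Bullins et al. (2016) showed that hiding one feature per example already creates an error that no sample size removes. Sun & Yi (2024) extended the LAO framework to multivariate outcomes and combined the $L_1$ loss with the sparse group Lasso penalty of Simon et al. (2013). After their Theorem 4.2, they remark that a gap to the optimum may persist for this penalized objective whenever $p_0<p$.

Their bound on the gap is the same for all tuning parameters, and the lower bound of Bullins et al. concerns only the unpenalized problem. This leaves two questions. Which penalties remove the gap? When a gap remains, how does its size depend on the penalty?

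### 1.1. Related Works and Our Contributions

Table 1 compares the closest results.

*Table 1.* Orders of the limiting excess risk for $p_0<p$, with norm bounds treated as constants. SGL stands for sparse group Lasso.

| Work | $q$ | Penalty | Lower bound | Upper bound |
|---|---|---|---|---|
| Bullins et al. (2016) | $1$ | none | $p^{-3/2}$ | $\sqrt{1-p_0/p}$ |
| Sun & Yi (2024) | $\ge1$ | SGL | – | $\sqrt{q(1-p_0/p)}$ |
| Theorem 3.1 | $\ge1$ | SGL | $\sqrt q\,(\frac1{p_0+1}-\bar\lambda^2)_+$ | $\sqrt q\,(\frac1{p_0+1}-\bar\lambda^2)_+$ |

Recent work on the limits of regression with missing data (Risebrow & Berrett, 2026; Verchand et al., 2026) treats missingness that the learner does not control. Here the learner chooses what to read. Under the norm bounds of Section 2, our contributions are as follows.

- We determine the gap for the sparse group Lasso up to absolute constants, for all dimensions, budgets and tuning parameters. The bounds stay tight arbitrarily close to the threshold at which the gap vanishes (Theorem 3.1).
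- For an outcome bound of at least $\sqrt q$, we show that a nonnegative convex penalty vanishing at zero closes the gap if and only if it forces each outcome to use at most $p_0$ features (Theorem 3.2).
- Above the threshold, we give an efficient PAC algorithm. Its dependence on $p$ is optimal when $\bar\lambda\le1/4$ and the target error is small (Theorem 4.1).

Several ingredients have precedents. Parity-based indistinguishable distributions appear in Bullins et al. (2016), and Bogdanov et al. (2016) relate such distributions to polynomial approximation. Estimating a nonsmooth functional through a polynomial goes back to Lepski et al. (1999) and Cai & Low (2011). Hazan & Koren (2012) use analytic surrogates in LAO, with a budget that holds in expectation. Our row deletion bound is in the spirit of safe screening (El Ghaoui et al., 2012), and Kukliansky & Shamir (2015) also estimate marginal moments in a first phase. We further borrow the use of band-limited densities from quantization theory (Widrow & Kollár, 2008) and the improved accuracy of polynomial approximation near an endpoint (Gopengauz, 1967).

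## 2. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, let $\mathbf 1$ be the all-ones vector, and let $e_i$ be the $i$th basis vector. The pair $(x,y)\in\mathbb R^p\times\mathbb R^q$ has an unknown distribution $\mathcal D$ with $\|x\|\le1$ and $\|y\|\le B_y<\infty$. Coefficient matrices range over $\mathcal W=\{W\in\mathbb R^{p\times q}:\|W\|_F\le1\}$. For a convex penalty $P$, define
$$R(W)=\mathbb E\|W^{\mathsf T}x-y\|_1,\qquad F(W)=R(W)+P(W),\qquad \operatorname{exc}(W)=F(W)-\min_{\mathcal W}F.$$
Unless stated otherwise, $P$ is the sparse group Lasso penalty
$$P_\lambda(W)=\sum_{i=1}^p\big(\lambda_1\|W_{i:}\|+\lambda_2\|W_{i:}\|_1\big),\qquad\lambda_1,\lambda_2\ge0,$$
where $W_{i:}$ is the $i$th row. We set $\bar\lambda=\lambda_2+\lambda_1/\sqrt q$.

A learner receives $T$ independent examples and reads at most $p_0\ge1$ features and $q_0\ge1$ outcomes of each. It may randomize, choose each query from earlier answers, and return to earlier examples. It outputs $\hat W\in\mathcal W$. The minimax excess risk and the *gap* are
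$$\mathcal E_T=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathbb E\operatorname{exc}(\hat W),\qquad\Gamma=\lim_{T\to\infty}\mathcal E_T.$$
The limit exists because $\mathcal E_T$ is nonincreasing. Since the excess risk is bounded, PAC learnability is equivalent to $\Gamma=0$. As in Theorem 4.2 of Sun & Yi (2024), all guarantees concern the penalized objective $F$.

General bounds $\|x\|\le B_x$ and $\|W\|_F\le B$ reduce to this setting. One replaces $\bar\lambda$ by $\bar\lambda/B_x$ and $B_y$ by $B_y/(BB_x)$, and multiplies risks by $BB_x$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 3. Limits for Least Absolute Deviations

### 3.1. Lasso-type Penalties

**Theorem 3.1.** *Assume that $B_y\ge1$ and $1\le p_0<p$. For all $1\le q_0\le q$ and $\lambda_1,\lambda_2\ge0$,*
$$c\,\sqrt q\,\Big(\frac1{p_0+1}-\bar\lambda^2\Big)_+\ \le\ \Gamma\ \le\ C\,\sqrt q\,\Big(\frac1{p_0+1}-\bar\lambda^2\Big)_+ .\tag{1}$$
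*In particular, the problem is PAC learnable if and only if $(p_0+1)\bar\lambda^2\ge1$.*

The order of the gap depends on neither $p$ nor $q_0$, and the tuning parameters enter only through $\bar\lambda$. Since $1/(p_0+1)\le1-p_0/p$, the factor $\sqrt{1-p_0/p}$ in Table 1 can always be replaced by its square, up to a constant.

The threshold has a short explanation. A feature with $\mathbb E|x_i|\le\bar\lambda$ cannot reduce the loss by more than its coefficients add to the penalty, and fewer than $\bar\lambda^{-2}$ features exceed this level.

The size of the gap just below the threshold is harder to find. Put $\rho=1-(p_0+1)\bar\lambda^2$. Discarding features gives $\Gamma\le\sqrt q\,\rho$, and polynomial approximation gives $\Gamma\le C\sqrt q/p_0$. The upper bound in (1) says that these two gains multiply. To prove it, we show that an optimum with more than $p_0$ active features forces most of them to be nearly collinear. We then construct an estimable upper bound on the loss whose error is proportional to the squared departure from collinearity.

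### 3.2. General Convex Penalties

Let $P:\mathbb R^{p\times q}\to[0,\infty)$ be any convex function with $P(0)=0$. Every subgradient of $R$ lies in the symmetric convex body
$$\mathcal G=\operatorname{conv}\{xs^{\mathsf T}:\|x\|\le1,\ s\in\{-1,1\}^q\}.$$
Let $\mathcal M(G)$ be the set of minimizers of $P(W)-\langle G,W\rangle$ over $\mathcal W$. Define $s(P)$ as the largest number of nonzero entries in a column of any $W\in\mathcal M(G)$, where $G$ ranges over the interior of $\mathcal G$.

**Theorem 3.2.** *Assume that $B_y\ge\sqrt q$. For every such penalty and all $p_0,q_0\ge1$, we have $\Gamma=0$ if and only if $p_0\ge s(P)$.*

Two examples show that curvature and low rank do not substitute for sparsity.

If $P$ is differentiable, as the ridge penalty is, then every sufficiently small $W$ lies in $\mathcal M(\nabla P(W))$, with $\nabla P(W)$ interior to $\mathcal G$. Hence $s(P)=p$, however strong the penalty.

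Next let $P$ be $\mu$ times the nuclear norm. For $\mu<\sqrt q$, the constant matrix $W$ with entries $(pq)^{-1/2}$ lies in $\mathcal M(\mu W)$, and $\mu W$ is interior to $\mathcal G$. So again $s(P)=p$. For $\mu\ge\sqrt q$, the zero matrix is optimal for every distribution.

## 4. An Algorithm Above the Threshold

We return to $P_\lambda$. Let $\mathcal E^{\rm full}_T$ be the minimax excess risk when all features, but still only $q_0$ outcomes, can be read. Let $T(\epsilon)$ and $T^{\rm full}(\epsilon)$ be the smallest $T\ge1$ with $\mathcal E_T\le\epsilon$ and $\mathcal E_T^{\rm full}\le\epsilon$, respectively.

For a set $I$ of features, the routine Estimate$(I)$ splits $I$ into $\lceil|I|/p_0\rceil$ blocks of size at most $p_0$. It reads the blocks cyclically on $T$ fresh examples. For each $i\in I$ it returns the average of the observed values of $|x_i|$, or zero if there are none.

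> **Algorithm 1** Screened Least Absolute Deviations Lasso Regression
>
> **Input:** $3T$ examples and a learner $\mathcal A$ that reads all features
> 1. $\hat a\leftarrow$ Estimate$(\{1,\dots,p\})$ and $S_1\leftarrow\{i:\hat a_i\ge\bar\lambda/2\}$.
> 2. $\tilde a\leftarrow$ Estimate$(S_1)$. Let $S_2$ contain the $\min\{p_0,|S_1|\}$ indices with the largest $\tilde a_i$.
> 3. Run $\mathcal A$ on the last $T$ examples, with features outside $S_2$ replaced by zero.
>
> **Return:** the output of $\mathcal A$, with rows outside $S_2$ set to zero

**Theorem 4.1.** *Assume that $1\le p_0<p$ and $(p_0+1)\bar\lambda^2\ge1$.*

*(a). If $\mathcal A$ has expected excess risk at most $\epsilon_{\mathcal A}$ for every distribution, then the output of Algorithm 1 satisfies*
$$\mathbb E\operatorname{exc}(\hat W)\le\epsilon_{\mathcal A}+6\sqrt{\frac qT}+2\sqrt q\,\exp\Big(-\frac{Tp_0\bar\lambda}{32p}\Big).$$

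*(b). If also $B_y\ge1$ and $\bar\lambda\le1/4$, then for all $T\ge1$,*
$$\mathcal E_T\ge\mathcal E^{\rm full}_T\ge\frac1{16}\sqrt{\frac qT}\qquad\text{and}\qquad\mathcal E_T\ge\frac{\bar\lambda\sqrt q}2\exp\Big(-\frac{4Tp_0\bar\lambda}p\Big).$$

*(c). Under the conditions of (b), let $0<\epsilon\le\bar\lambda^2\sqrt q/4$ and $\Lambda=\frac p{p_0\bar\lambda}\log\frac{\sqrt q}\epsilon$. Then*
$$c\,\{T^{\rm full}(\epsilon)+\Lambda\}\le T(\epsilon)\le C\,\{T^{\rm full}(\epsilon/200)+\Lambda\}.$$

For an efficient implementation, take $\mathcal A$ to be Algorithm 4 of Sun & Yi (2024), started at zero. With all features read, their Theorem 4.2(b) gives $\epsilon_{\mathcal A}=2q/\sqrt{q_0T}$. The bound in (a) is then at most $8q/\sqrt{q_0T}$ plus the exponentially decaying term, which is the only place where $p$ appears.

## 5. Discussion

For least absolute deviations, the penalty determines whether limited observation permits consistent learning. With the sparse group Lasso, the unavoidable error has the order of a linear function of $\bar\lambda^2$ that reaches zero at $1/(p_0+1)$. Beyond that point, the main cost of hidden features is the search for the relevant ones.

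The upper bound in (1) below the threshold, and the sufficiency part of Theorem 3.2, are statements about $T\to\infty$. Their proofs use compactness and give neither a useful sample size nor an efficient algorithm. We leave open the number of examples needed to approach the gap just below the threshold.

# Supplementary Material

## A. Technical Proofs

Throughout, we write
$$k=p_0,\qquad m=k+1,\qquad\rho=1-m\bar\lambda^2,\qquad a_i=\mathbb E|x_i|.$$
Note that $\sum_ia_i^2\le\sum_i\mathbb Ex_i^2\le1$.

We use Jackson's theorem (DeVore & Lorentz, 1993) in the following form. On a fixed compact interval and for $N\ge1$, some polynomial of degree at most $N$ approximates $f$ uniformly within $C\operatorname{Lip}(f)/N$. If $f$ is twice continuously differentiable, the error can be made at most $C\|f''\|_\infty/N^2$.

### A.1. Proofs of Theorems 3.1 and 3.2

Two distributions are *indistinguishable* if $(x_I,y)$ has the same law under both for every set $I$ of at most $k$ features. A function $\Phi(x,y)$ is *observable* if it is a finite sum of continuous functions, each depending on at most $k$ features and one outcome. A *certificate* is a pair $(W,\Phi)$ with $W\in\mathcal W$, $\Phi$ observable, and $\Phi(x,y)\ge\|W^{\mathsf T}x-y\|_1$ for all admissible $(x,y)$. If every column of $W$ has at most $k$ nonzero entries, then $W$ and its own loss form a certificate.

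We need four lemmas, which are proved in Section A.3.

**Lemma A.1.** *The following hold for every finite convex penalty.*

*(a). If $\mathcal D_+$ and $\mathcal D_-$ are indistinguishable, then $\Gamma\ge\frac12\min_{\mathcal W}(\operatorname{exc}_++\operatorname{exc}_-)$.*

*(b). If every distribution has a certificate with $\mathbb E\Phi+P(W)\le\min_{\mathcal W}F+\Delta$, then $\Gamma\le\Delta$.*

**Lemma A.2.** *Let $P=P_\lambda$ and $W\in\mathcal W$. Let $W^{-L}$ be $W$ with the rows in $L$ set to zero. Then*
$$F(W^{-L})-F(W)\le\sum_{j=1}^q\mathbb E\Big|\sum_{i\in L}W_{ij}x_i\Big|-\bar\lambda\sum_{i\in L}\|W_{i:}\|_1\le\Big\{q\sum_{i\in L}(a_i-\bar\lambda)_+^2\Big\}^{1/2}.$$

**Lemma A.3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. For every $m\ge2$, there are exchangeable distributions $\nu_+$ and $\nu_-$ on the unit ball of $\mathbb R^m$ that agree on every set of $m-1$ coordinates and satisfy*
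$$\nu_\pm\{z:\pm u^{\mathsf T}z\ge c_0/m\}\ge0.9,\qquad u=\mathbf 1/\sqrt m.$$

**Lemma A.4.** *Let $n\ge1$ be an integer and let $\pi$ be a probability vector. Write $\zeta=\sum_i\pi_iz_i$ and $Q=\sum_i\pi_iz_i^2$. There is a function $\phi(r,z)$, which is a finite sum of continuous functions of $r$ and at most $4n$ coordinates of $z$, such that for all $r\in\mathbb R$ and $\|z\|^2\le20n$,*
$$\Big|r-\Big(1-\frac1n\Big)\zeta\Big|\le\phi(r,z)\le|r-\zeta|+\frac{|\zeta|}n+\frac Cn\big(Q+1-2|\zeta|\big).$$

*Proof of Theorem 3.1.* The quantity to be matched in (1) is $\sqrt q\,\rho_+/m$.

**Lower bound.** Suppose that $\rho>0$, and put $\kappa=\bar\lambda\sqrt m<1$. All features beyond the first $m$ are zero. Define $\mathcal D_\pm$ by
$$(x,y)=\begin{cases}\big(u,\ \mathbf 1/\sqrt q\big)&\text{with probability }\kappa,\\[2pt] \big(\tfrac34u+\tfrac14z,\ \tfrac38\mathbf 1/\sqrt q\big),\quad z\sim\nu_\pm,&\text{with probability }1-\kappa.\end{cases}$$
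These distributions are admissible and indistinguishable. The first component serves to cancel the penalty.

The function $\operatorname{exc}_++\operatorname{exc}_-$ is convex. It is invariant under permutations of the columns and of the first $m$ rows, and it does not increase when the other rows are set to zero. It is therefore minimized at some $W_\theta=\theta u\mathbf 1^{\mathsf T}/\sqrt q$ with $|\theta|\le1$. Since $P_\lambda(W_\theta)=\kappa\sqrt q\,|\theta|$,
$$F_\pm(W_\theta)=\sqrt q\,\{\kappa(1-\theta+|\theta|)+(1-\kappa)h_\pm(\theta)\},\qquad h_\pm(\theta)=\mathbb E_{\nu_\pm}|\theta X-\tfrac38|,$$
where $X=\frac34+\frac14u^{\mathsf T}z\in[\frac12,1]$. The factor $1-\theta+|\theta|$ is at least one, with equality on $[0,1]$.

Let $d=c_0/(4m)$ and $\theta_\pm=\frac38/(\frac34\pm d)\in[0,1]$, so that $\theta_--\theta_+\ge d$. By Lemma A.3, the slope of $h_+$ to the right of $\theta_+$ is at least $0.9\cdot\frac12-0.1>\frac14$. Likewise, the slope of $h_-$ to the left of $\theta_-$ is less than $-\frac14$. Excess risks are nonnegative, so
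$$(\operatorname{exc}_++\operatorname{exc}_-)(W_\theta)\ge\frac{\sqrt q\,(1-\kappa)}4\{(\theta-\theta_+)_++(\theta_--\theta)_+\}\ge\frac{\sqrt q\,(1-\kappa)d}4.$$
As $1-\kappa\ge\rho/2$, Lemma A.1(a) gives $\Gamma\ge c_0\sqrt q\,\rho/(64m)$.

**Upper bound.** Fix $\mathcal D$ and a minimizer $W$ of $F$ over $\mathcal W$. We construct a certificate for Lemma A.1(b) in each of three cases.

*Case 1: $\rho\le0$ or $k\le4$.* Keep the $k$ rows with the largest $a_i$, and let $L$ contain the others. For $i\in L$ we have $a_i\le m^{-1/2}$, so
$$(a_i-\bar\lambda)_+\le a_i(1-\bar\lambda\sqrt m)_+\le a_i\rho_+.$$
By Lemma A.2, $W^{-L}$ and its own loss form a certificate with $\Delta=\sqrt q\,\rho_+$. In this case $\Delta\le5\sqrt q\,\rho_+/m$.

*Case 2: $\rho\ge1/2$.* By Jackson's theorem, some polynomial $J$ of degree at most $k$ satisfies $|t|\le J(t)\le|t|+C/k$ on $[-2,2]$. Let $w_j$ be the $j$th column of $W$, and let $\bar y_j$ be $y_j$ clipped to $[-\|w_j\|,\|w_j\|]$. Then $|w_j^{\mathsf T}x-y_j|=|y_j-\bar y_j|+|w_j^{\mathsf T}x-\bar y_j|$. Set
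$$\Phi=\sum_j\Big\{|y_j-\bar y_j|+\|w_j\|\,J\Big(\frac{w_j^{\mathsf T}x-\bar y_j}{\|w_j\|}\Big)\Big\},$$
omitting the second term when $w_j=0$. Expanding $J$ shows that $\Phi$ is observable. Since $\sum_j\|w_j\|\le\sqrt q$, we obtain a certificate with $\Delta=C\sqrt q/k\le4C\sqrt q\,\rho/m$.

*Case 3: $0<\rho<1/2$ and $k\ge5$.* Let $S$ be the set of nonzero rows of $W$. If $|S|\le k$, then $W$ and its own loss give $\Delta=0$. Assume therefore that $|S|\ge m$. Optimality of $W$ and Lemma A.2 imply
$$\sum_j\mathbb E\Big|\sum_{i\in L}W_{ij}x_i\Big|\ge\bar\lambda\sum_{i\in L}\|W_{i:}\|_1\qquad\text{for every }L\subseteq S.\tag{2}$$
Taking $L=\{i\}$ gives $\mathbb Ex_i^2\ge a_i^2\ge\bar\lambda^2$ for $i\in S$. Hence $|S|\le\bar\lambda^{-2}$, and the nonnegative numbers $\mathbb Ex_i^2-\bar\lambda^2$, $i\in S$, sum to at most $\rho$.

Put $n=\lfloor k/5\rfloor$, so that $\bar\lambda^{-2}\le2m\le20n$. Let $H$ contain the $n$ indices of $S$ with the largest $\mathbb Ex_i^2$, and let $L=S\setminus H$. Then
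$$\frac{\mathbb Ex_i^2}{\bar\lambda^2}\le1+\frac\rho{n\bar\lambda^2}\le1+20\rho\qquad(i\in L).\tag{3}$$
Obtain $W'\in\mathcal W$ by multiplying the rows in $L$ by $1-1/n$. With $A_j=\bar\lambda\sum_{i\in L}|W_{ij}|$, we have
$$P_\lambda(W')\le P_\lambda(W)-\frac1n\sum_jA_j,\qquad\sum_jA_j\le\bar\lambda\sqrt{|S|q}\le\sqrt q.\tag{4}$$

If $A_j=0$, let $\Phi_j$ be the loss of column $j$, which involves only features in $H$. Otherwise apply Lemma A.4 with
$$\pi_i=\frac{\bar\lambda|W_{ij}|}{A_j},\qquad z_i=\frac{\operatorname{sign}(W_{ij})\,x_i}{\bar\lambda}\quad(i\in L),\qquad r=\frac{y_j-\sum_{i\in H}W_{ij}x_i}{A_j},$$
and set $\Phi_j=A_j\phi(r,z)$. The lemma applies because $\|z\|^2\le\bar\lambda^{-2}\le20n$. Each summand of $\Phi_j$ involves one outcome and at most $5n\le k$ features. Thus $(W',\Phi)$ with $\Phi=\sum_j\Phi_j$ is a certificate.

Write $\zeta_j$ and $Q_j$ for the quantities in Lemma A.4, and restrict the following sums to columns with $A_j>0$. That lemma and (4) give
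$$\mathbb E\Phi+P_\lambda(W')-F(W)\le\frac1n\sum_jA_j(\mathbb E|\zeta_j|-1)+\frac Cn\sum_jA_j\,\mathbb E(Q_j+1-2|\zeta_j|).$$
By (3), $\mathbb EQ_j\le1+20\rho$ and $\mathbb E|\zeta_j|\le(\mathbb EQ_j)^{1/2}\le1+10\rho$. By (2), $\sum_jA_j\mathbb E|\zeta_j|\ge\sum_jA_j$. The right side is therefore at most $(10+20C)\rho\sqrt q/n$. Since $n\ge m/10$, the proof is complete. □

*Proof of Theorem 3.2.*

**Sufficiency.** Let $k\ge s(P)$ and fix $\mathcal D$. For every matrix $V$,
$$R(W+V)-R(W)\le\max_{\|x\|\le1}\|V^{\mathsf T}x\|_1=\max_{G\in\mathcal G}\langle G,V\rangle,$$
so $\partial R(W)\subseteq\mathcal G$. For $\delta\in(0,1)$, let $W_\delta$ minimize $(1-\delta)R+P$ over $\mathcal W$. The optimality condition gives $W_\delta\in\mathcal M(-(1-\delta)G)$ for some $G\in\mathcal G$. The point $-(1-\delta)G$ is interior to $\mathcal G$, so every column of $W_\delta$ has at most $k$ nonzero entries. A limit point as $\delta\to0$ keeps this property and minimizes $F$. Lemma A.1(b) now gives $\Gamma=0$.

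**Necessity.** Suppose that $\Gamma=0$ but $k<s(P)$. Choose $G$ interior to $\mathcal G$ and $\bar W\in\mathcal M(G)$ having a column, say the first column $\bar w$, that is nonzero on a set $I$ of size $m$. Below, $w$ denotes the first column of $W$. Put
$$\beta=\frac{\min_{i\in I}|\bar w_i|}{2\sqrt m},\qquad\mathcal N=\{W\in\mathcal W:\|w-\bar w\|<\beta/2\}.$$
Note that $0\notin\mathcal N$. Fix $\delta\in(0,1/3)$ with $G\in(1-3\delta)\mathcal G$, and let $\varepsilon=2^{-k}\delta$. We claim that for $t\in[0,1]$, $W\in\mathcal M(tG)\cap\mathcal N$ and $W'\in\mathcal W$,
$$P(W')-\langle tG,W'\rangle\ge P(W)-\langle tG,W\rangle+\varepsilon\|w'-w\|.\tag{5}$$

To prove (5), we mix three kinds of distributions. All of them have $\|y\|_\infty\le1$.

*Linear components.* Every $G'\in\mathcal G$ equals $\mathbb E[xy^{\mathsf T}]$ for a distribution with $y\in\{-1,1\}^q$. Its risk at $W'\in\mathcal W$ is $q-\langle G',W'\rangle$.

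*A pinning component.* Choose $i$ uniformly and set $(x,y)=(e_i,W_{i:}^{\mathsf T})$. The risk at $W'$ is $p^{-1}\sum_{i,j}|W'_{ij}-W_{ij}|$.

*Parity components.* Fix a unit vector $v\in\mathbb R^p$. For $b\in\{0,1\}^I$, set
$$x_b=\frac v2-\frac1{2\sqrt m}\sum_{i\in I}b_i\operatorname{sign}(\bar w_i)e_i,\qquad y=\Big(\frac{\bar w^{\mathsf T}v-\beta}2,1,\dots,1\Big)^{\mathsf T}.$$
Draw $b$ uniformly from the strings of odd weight, or from those of even weight. The two resulting distributions are indistinguishable and have the same $G_0=\mathbb E[x]\mathbf 1^{\mathsf T}\in\mathcal G$.

For $W'\in\mathcal N$, the residual $w'^{\mathsf T}x_b-y_1$ is positive if $b=0$ and negative otherwise. All other residuals are nonpositive. Hence the odd risk is at least $\mathbf 1^{\mathsf T}y-\langle G_0,W'\rangle$ on $\mathcal W$, with equality on $\mathcal N$. On $\mathcal N$, the even risk equals the odd risk plus $2^{-k}v^{\mathsf T}w'$ plus a constant.

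Now give weight $\delta$ to a parity component, weight $\delta$ to the linear component of $-G_0$, and weight $\delta'\in(0,\delta]$ to the pinning component. Give the remaining weight to the linear component of $tG/(1-2\delta-\delta')$.

With odd parity, $W$ is the unique minimizer of the objective. Since $\Gamma=0$, Lemma A.1(a) shows that $W$ also minimizes the objective with even parity. Thus $W$ is a local, and hence global, minimizer over $\mathcal W$ of the convex function
$$P(W')-\langle tG,W'\rangle+\varepsilon v^{\mathsf T}w'+\frac{\delta'}p\sum_{i,j}|W'_{ij}-W_{ij}|.$$
Letting $\delta'\to0$ and choosing $v$ in the direction of $w-w'$ proves (5).

Finally, for a large integer $N$, choose $W^{(l)}\in\mathcal M((1-l/N)G)$ for $l=0,\dots,N$, with $W^{(0)}=\bar W$ and $W^{(N)}=0$. If $W^{(l)}\in\mathcal N$, then adding (5) to the optimality inequality of $W^{(l+1)}$ gives
$$\varepsilon\|w^{(l+1)}-w^{(l)}\|\le N^{-1}\langle G,W^{(l)}-W^{(l+1)}\rangle.$$
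The right sides telescope. So if $W^{(0)},\dots,W^{(l)}\in\mathcal N$, then $\|w^{(l+1)}-\bar w\|\le2\|G\|_F/(N\varepsilon)<\beta/2$. By induction, $0=W^{(N)}\in\mathcal N$, a contradiction. □

### A.2. Proof of Theorem 4.1

(a). Condition on $S_2$. The optimum for the masked distribution equals the minimum of $F$ over matrices supported on the rows in $S_2$. Setting the other output rows to zero can only lower the masked objective. By Lemma A.2 and Jensen's inequality,
$$\mathbb E\operatorname{exc}(\hat W)\le\epsilon_{\mathcal A}+\Big\{q\,\mathbb E\sum_{i\in S^*\setminus S_2}(a_i-\bar\lambda)^2\Big\}^{1/2},\qquad S^*=\{i:a_i>\bar\lambda\}.\tag{6}$$
We may assume that $\bar\lambda<1$, since otherwise $S^*$ is empty. From $\sum_ia_i^2\le1\le m\bar\lambda^2$ we get $|S^*|\le k$.

Step 1 reads each feature at least $n_1=\lfloor Tk/(2p)\rfloor$ times. By the multiplicative Chernoff bound, each $i\in S^*$ is lost with probability at most $\exp(-n_1\bar\lambda/8)$. These losses contribute at most $\exp(-n_1\bar\lambda/8)\le4\exp\{-Tk\bar\lambda/(16p)\}$ to the expectation in (6). Moreover,
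$$\mathbb E|S_1|\le4\bar\lambda^{-2}\sum_i\mathbb E\hat a_i^2\le4\bar\lambda^{-2}\le8k.$$

Step 2 uses $b=\lceil|S_1|/k\rceil$ blocks, so $\mathbb Eb\le9$. Given $S_1$, the expectation of $\sum_{i\in S_1}(\tilde a_i-a_i)^2$ is at most $1/\max\{1,\lfloor T/b\rfloor\}\le2b/T$.

If Step 2 discards anything, then $|S_2|=k\ge|S^*|$. Each discarded $i\in S^*$ can then be paired with a distinct $i'\in S_2\setminus S^*$. Since $\tilde a_{i'}\ge\tilde a_i$,
$$a_i-\bar\lambda\le a_i-a_{i'}\le|\tilde a_i-a_i|+|\tilde a_{i'}-a_{i'}|.$$
Step 2 therefore contributes at most $4\,\mathbb Eb/T\le36/T$. Substituting both contributions into (6) proves (a).

(b). Clearly $\mathcal E_T\ge\mathcal E_T^{\rm full}$. Let $\delta=1/(4\sqrt T)$, $x=e_1$ and $y=b\mathbf 1/\sqrt q$, where $b$ is Bernoulli with mean $(1+\bar\lambda\pm\delta)/2$. As in Theorem 3.1, the sum of the two excess risks is minimized at a matrix $\theta e_1\mathbf 1^{\mathsf T}/\sqrt q$. The objectives are convex in $\theta$ and have slopes $\mp\delta\sqrt q$ on $[0,1]$. Hence that sum is at least $\delta\sqrt q$.

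Both Bernoulli means lie in $[3/8,3/4]$, so the Kullback–Leibler divergence between the two samples is at most $16T\delta^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Le Cam's two-point bound gives $\mathcal E_T^{\rm full}\ge\delta\sqrt q/4$.

For the second bound, draw an index $i$ and a sign $\sigma$ uniformly. Let $y=\mathbf 1/\sqrt q$ always. Let $x=\sigma e_i$ with probability $2\bar\lambda$, and $x=0$ otherwise. Then
$$F(W)\ge\sqrt q-2\bar\lambda\sigma\sum_jW_{ij},\qquad F(\sigma e_i\mathbf 1^{\mathsf T}/\sqrt q)=(1-\bar\lambda)\sqrt q.$$
So the excess risk is at least $\bar\lambda\sqrt q$ whenever $\sigma\sum_jW_{ij}\le0$.

Fix the learner's randomness and run it on all-zero features. Let $n_i$ be the number of examples in which it reads feature $i$, so that $\sum_in_i\le Tk$. The actual run coincides with this one with probability $(1-2\bar\lambda)^{n_i}\ge\exp(-4\bar\lambda n_i)$. Its output is then bad for at least one of the two signs. Averaging over $i$ and applying Jensen's inequality proves the bound.

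(c). By (b), $T(\epsilon)\ge T^{\rm full}(\epsilon)$ and
$$T(\epsilon)\ge\frac p{4k\bar\lambda}\log\frac{\bar\lambda\sqrt q}{2\epsilon}\ge\frac\Lambda8.$$
By (a) and (b), $\mathcal E_{3T}\le97\,\mathcal E^{\rm full}_T+2\sqrt q\exp\{-Tk\bar\lambda/(32p)\}$. This is at most $\epsilon$ once $T\ge\max\{T^{\rm full}(\epsilon/200),C\Lambda\}$. □

### A.3. Proofs of Lemmas A.1–A.4

*Proof of Lemma A.1.* (a). Fix the learner's randomness and sets $I_1,\dots,I_T$ of size at most $k$. Consider the event that the learner reads exactly the features $I_t$ of each example $t$ and outputs a matrix in a given measurable set. This event is determined by $(x_{t,I_t},y_t)_{t\le T}$, so it has the same probability under both distributions. Summing over the sets shows that $\hat W$ has the same law under both. Averaging the two expected excess risks proves (a).

(b). The admissible distributions form a weakly compact set, on which $\mathbb E\Phi$ and $\min_{\mathcal W}F$ are continuous. For $\delta>0$, there is thus a finite list of certificates such that, for every distribution, one of them satisfies $\mathbb E\Phi+P(W)<\min_{\mathcal W}F+\Delta+\delta$.

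The learner divides its examples among the finitely many summands of these certificates and estimates each mean by a sample average. The summands are bounded, so the largest estimation error tends to zero in expectation, uniformly over distributions. The learner returns the $W$ with the smallest estimate of $\mathbb E\Phi+P(W)$. Every certificate has $F(W)\le\mathbb E\Phi+P(W)$, so $\Gamma\le\Delta+\delta$. □

*Proof of Lemma A.2.* The first inequality follows from the triangle inequality and the bound $\lambda_1\|w\|+\lambda_2\|w\|_1\ge\bar\lambda\|w\|_1$ for $w\in\mathbb R^q$. The middle expression is at most $\sum_{i\in L}(a_i-\bar\lambda)\|W_{i:}\|_1\le\sqrt q\sum_{i\in L}(a_i-\bar\lambda)_+\|W_{i:}\|$. The Cauchy–Schwarz inequality completes the proof. □

In the remaining proofs, $\mathrm i$ is the imaginary unit and $\operatorname{sinc}t=(\sin t)/t$. Fourier transforms are normalized by $g(s)=\int\hat g(\omega)e^{\mathrm i\omega s}d\omega$.

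*Proof of Lemma A.3.* We construct a compactly supported signed measure whose $(m-1)$-dimensional marginals vanish. Write $\Sigma(z)=\sum_iz_i$, and let $\|\mu\|$ be the total variation norm of a complex measure.

*Step 1: a band-limited density.* Let $f$ be the probability density proportional to $\operatorname{sinc}^8(t/8)$. It has a finite sixth moment. Its characteristic function $\psi$ is nonnegative, vanishes outside $(-1,1)$, and satisfies $1-C\omega^2\le\psi(\omega)\le e^{-c\omega^2}$.

Under $f^{\otimes m}$, the density of $\Sigma$ is $f_m(s)=\frac1{2\pi}\int_{-1}^1\psi(\omega)^m\cos(\omega s)\,d\omega$. Therefore
$$f_m\le f_m(0),\qquad f_m\ge f_m(0)/2\ \text{ on }[-1,1],\qquad c/\sqrt m\le f_m(0)\le C/\sqrt m.$$
For $|\omega|\ge1$ and $l=0,2,4$, we have $\int t^le^{\mathrm i\omega t}f(t)\,dt=0$. Expanding $e^{\mathrm i\tau t^2}$ to second order in $\tau$ gives an absolute constant $C_0$ such that
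$$\Big|\int e^{\mathrm i\omega t+\mathrm i\tau t^2}f(t)\,dt\Big|\le\ell(\tau):=\min\{1,C_0|\tau|^3\}\qquad(|\omega|\ge1).\tag{7}$$

*Step 2: separating the sum.* Let $\varphi_a$ be a smooth density on $[a,2a]$, and put $g_0(s)=\varphi_a(s)-\varphi_a(-s)$. Fix a real even Schwartz function $V$ with $\int V(t)e^{\mathrm i\omega t}dt=1$ for $|\omega|\le1$. Then $\|g_0*V\|_{L^1}\le4a\|V'\|_{L^1}$. Choose an absolute constant $a\in(0,1/2]$ that makes this at most $1/200$. The Schwartz function $g=g_0-g_0*V$ has $\hat g=0$ on $[-1,1]$.

Set $\mu_0=g_0(\Sigma)f^{\otimes m}$ and $\mu_1=g(\Sigma)f^{\otimes m}$. The positive and negative parts of $\mu_0$ are carried by $\{\Sigma\ge a\}$ and $\{\Sigma\le-a\}$. They have the same mass $M\ge f_m(0)/2\ge c/\sqrt m$. Also $\|\mu_1-\mu_0\|\le f_m(0)/200\le M/100$.

*Step 3: truncation.* Let $A$ be a large constant. Let $U$ be a sum of $6m$ independent uniform variables on $[-A,A]$, and put $\chi(s)=\mathbb P(|s+U|\le7Am)$. Then $\chi=1$ on $[0,Am]$ and $\chi=0$ on $[13Am,\infty)$. Since $\operatorname{sinc}^2t\le(1+t^2/3)^{-1}$,
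$$|\hat\chi(\tau)|=\Big|\frac{\sin(7Am\tau)}{\pi\tau}\Big|\operatorname{sinc}^{6m}(A\tau)\le|\tau|^{-1}(1+A^2\tau^2/3)^{-3m}.\tag{8}$$
Let $\mu_2=\chi(\|z\|^2)\mu_1$. By Markov's inequality, symmetry, and integration over $z_2,\dots,z_m$,
$$\|\mu_2-\mu_1\|\le\frac1A\int z_1^2\,d|\mu_1|\le\frac{f_{m-1}(0)\|g\|_{L^1}}A\int t^2f(t)\,dt\le\frac{CM}A.$$

*Step 4: making the marginals vanish.* Let $Z_i$ push a measure forward under the map that sets coordinate $i$ to zero. Put $\mu_3=\prod_i(\mathrm{Id}-Z_i)\mu_2$. These operators commute, so integrating out any one coordinate annihilates $\mu_3$. They also preserve support in the ball $\|z\|^2\le13Am$.

Let $\nu_{\omega,\tau}(dt)=e^{\mathrm i\omega t+\mathrm i\tau t^2}f(t)\,dt$, which has norm one. Fourier inversion gives
$$\mu_2=\iint\hat g(\omega)\hat\chi(\tau)\,\nu_{\omega,\tau}^{\otimes m}\,d\omega\,d\tau.$$
The operator $\prod_i(\mathrm{Id}-Z_i)$ sends $\nu^{\otimes m}$ to $(\nu-\nu(\mathbb R)\delta_0)^{\otimes m}$. Hence, by (7),
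$$\|\mu_3-\mu_2\|\le\|\hat g\|_{L^1}\int|\hat\chi(\tau)|\,\{(1+\ell(\tau))^m-1\}\,d\tau.$$
For large $A$ we have $\ell(\tau)\le C_0^{2/3}\tau^2\le A^2\tau^2/3$. Using $(1+\ell)^m-1\le m\ell(1+\ell)^m$, (8) and Bernoulli's inequality, we obtain
$$\|\mu_3-\mu_2\|\le C\int\frac{m\tau^2\,d\tau}{(1+mA^2\tau^2/3)^2}\le\frac C{A^3\sqrt m}\le\frac{CM}{A^3}.$$

Fix an absolute constant $A\ge1$ so large that $\|\mu_3-\mu_0\|\le M/20$. The positive and negative parts of $\mu_3$ are exchangeable and have the same $(m-1)$-dimensional marginals. Each is within $M/20$ of the corresponding part of $\mu_0$. After normalization, they give probability at least $0.95/1.05>0.9$ to $\{\Sigma\ge a\}$ and $\{\Sigma\le-a\}$, respectively. Dividing $z$ by $\sqrt{13Am}$ proves the lemma with $c_0=a/\sqrt{13A}$. □

*Proof of Lemma A.4.* Say that a function has *order* $l$ if it is a finite sum of continuous functions of $r$ and at most $l$ coordinates of $z$. Orders add under multiplication. Put
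$$v_\pm=\sum_i\pi_i(z_i\mp1)^2,\qquad\text{so that}\qquad\min\{v_+,v_-\}=Q+1-2|\zeta|.$$
We first prove the bound with $v_+$ in place of this minimum.

The set $K=\{i:\pi_i>1/n\}$ has at most $n-1$ elements. Let $d_i=z_i-1$ for $i\notin K$ and $d_i=0$ for $i\in K$, and put $\xi=\sum_i\pi_id_i$. Since $\sum_{i\notin K}\pi_i^2\le1/n$ and $\|z\|^2\le20n$,
$$\sum_i\pi_i|d_i|\le6,\qquad\xi^2\le\sum_i\pi_id_i^2\le v_+.$$
Write $t=\zeta-r=t_0+\xi$, where $t_0$ depends only on $r$ and $z_K$.

*Step 1: a single frequency.* For each real $\omega$, we construct $\Psi_\omega(z)$ of order $3n$ with
$$|\Psi_\omega-e^{\mathrm in\omega\xi}|\le C\omega^2(1+|\omega|)^3\,v_+.\tag{9}$$
Let $E_n(s)=\sum_{l\le n}(\mathrm is)^l/l!$. For real $s$ with $|s|\le n/e$,
$$|E_n(s)-e^{\mathrm is}|\le\frac{|s|^{n+1}}{(n+1)!}\le\Big(\frac{es}n\Big)^2.\tag{10}$$
If $|\omega|\le1/(6e)$, then $\Psi_\omega=E_n(n\omega\xi)$ satisfies (9).

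Otherwise, let $M=1/(e|\omega|)$. Split $\xi=\xi_0+\xi_+-\xi_-$, where
$$\xi_0=\sum_i\pi_i\max\{-M,\min\{d_i,M\}\},\qquad\xi_\pm=\sum_i\pi_i(\pm d_i-M)_+.$$
These three functions have order one. They satisfy $\xi_0^2\le\min\{M^2,v_+\}$ and $0\le\xi_\pm\le\min\{6,v_+/M\}$. By (10),
$$|E_n(n\omega\xi_0)-e^{\mathrm in\omega\xi_0}|\le\min\{1,e^2\omega^2v_+\}.\tag{11}$$

The entire function $(e^{\mathrm is^2}-1)/s^2$ has a bounded second derivative on $\mathbb R$. By rescaling and, for negative $\omega$, conjugation, the second derivative of $(e^{\mathrm in\omega s^2}-1)/s^2$ is bounded by $Cn^2\omega^2$. By Jackson's theorem, its best approximation of degree at most $2n-1$ on $[-\sqrt6,\sqrt6]$ has error at most $C\omega^2$.

The best approximation is unique, so it is even and depends continuously on $\omega$. Write it as $J_\omega(s^2)$, and set $U_\omega(s)=1+sJ_\omega(s)$. Then $U_\omega$ has degree at most $n$, and
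$$|U_\omega(s)-e^{\mathrm in\omega s}|\le C\omega^2s\qquad(0\le s\le6).\tag{12}$$
Define
$$\Psi_\omega=E_n(n\omega\xi_0)\,U_\omega(\xi_+)\,\overline{U_\omega(\xi_-)}.$$
The first factor has modulus at most $2$ and obeys (11). By (12), each of the other two has modulus at most $1+C\omega^2$ and error at most $C|\omega|^3v_+$. Replacing the factors one at a time proves (9).

*Step 2: a smoothed hinge.* Fix a smooth probability density $\varphi$ supported in $[0,1/2]$, and let $g(s)=\int(s-\theta/n)_+\varphi(\theta)\,d\theta$. Then
$$\Big(s-\frac1{2n}\Big)_+\le g(s)\le s_+,\qquad g''(s)=n\varphi(ns).$$
Taylor's formula and Fourier inversion give
$$g(t)=g(t_0)+g'(t_0)\xi-\frac1n\int\hat\varphi(\omega)e^{\mathrm in\omega t_0}\,\frac{e^{\mathrm in\omega\xi}-1-\mathrm in\omega\xi}{\omega^2}\,d\omega.$$
Define $\tilde g$ by replacing $e^{\mathrm in\omega\xi}$ with $\Psi_\omega$ and taking the real part. Since $\hat\varphi$ decays faster than any power, (9) yields
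$$|\tilde g-g(t)|\le C_1v_+/n$$
for an absolute constant $C_1$.

The function $\tilde g$ has order $|K|+3n\le4n-1$. To see this, expand the polynomials and integrate term by term. Near $\omega=0$, the quotient is a polynomial in $\omega$ and $\xi$. Elsewhere, (12) shows that for fixed $n$ the coefficients grow at most polynomially in $|\omega|$. Every resulting term is therefore continuous, by dominated convergence.

Now set
$$\phi_+=\frac\zeta n-t+2\tilde g+\frac{(2C_1+1)v_+}n.$$
Because $(1-2\zeta)_+\le(1-\zeta)^2\le v_+$, we have $2(t-\zeta/n)_+\le2g(t)+v_+/n$. Using $|s|=2s_+-s$, we conclude that
$$\Big|r-\Big(1-\frac1n\Big)\zeta\Big|=\Big|t-\frac\zeta n\Big|\le\phi_+\le|r-\zeta|+\frac{|\zeta|}n+\frac{(4C_1+1)v_+}n.\tag{13}$$

*Step 3: choosing the sign.* The function $\phi_-(r,z)=\phi_+(-r,-z)$ satisfies (13) with $v_-$ in place of $v_+$. Let
$$\alpha=\sum_i\pi_i\min\{1,(z_i+\tfrac12)_+\}\in[0,1],\qquad\phi=\alpha\phi_++(1-\alpha)\phi_-.$$
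Then $\phi$ has order $4n$ and satisfies (13) with $\alpha v_++(1-\alpha)v_-$ in place of $v_+$.

Only indices with $z_i<1/2$ contribute to $1-\alpha$, so $1-\alpha\le\min\{1,4v_+\}$. Also $v_-\le2v_++8$. Hence $\alpha v_++(1-\alpha)v_-\le35v_+$. By symmetry, the same expression is at most $35v_-$. It is therefore at most $35(Q+1-2|\zeta|)$, which proves the lemma. □
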